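# Exact confidence sets for network meta-analysis and their second-order length

Claude

*Autonomous unpublished manuscript*

## Abstract

In the normal random effects model for network meta-analysis, the Bartlett-type adjusted intervals of Kojima (2022) have coverage $1-\alpha+O(n^{-3/2})$, where $n$ is the number of studies. We construct two randomized confidence sets whose coverage error is zero, taking the between-study covariance to be linear in its parameters. The first is exact whenever the study errors are independent and have symmetric densities. The second is exact in the normal model, under a replication condition on the study designs.

In regular normal networks with a fixed number of treatments, both sets are intervals except with probability smaller than every power of $1/n$. We obtain their expected lengths through relative order $1/n$. To this order, the second has the length of the Bartlett-type adjusted Wald interval, and so does the first when the between-study covariance is unstructured. Otherwise the first may be longer by an explicit term. We prove that this term is unavoidable, in a local minimax sense, for equivariant intervals with the same guarantee.

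## 1 Introduction

Network meta-analysis (NMA) combines direct and indirect comparisons of several treatments. The between-study covariance has to be estimated, and with few studies this makes the usual intervals miss their nominal level.

One remedy is a higher-order adjustment. Building on Rothenberg [1], Kojima and Kubokawa [2] and Noma et al. [3], Kojima [4, Theorem 1] gave adjusted Wald, likelihood ratio and score intervals with coverage error $O(n^{-3/2})$. An additional bootstrap step gives $o(n^{-3/2})$. For the Bartlett-adjusted likelihood ratio statistic in regular models the rate is $O(n^{-2})$ [5], and Michael [6] recently corrected the adjustment for pairwise meta-analysis. These results are asymptotic and need a correctly specified model.

Another remedy is to change the signs of the errors, as Follmann and Proschan [7] did for pairwise meta-analysis. Noma, Nagashima and Furukawa [8] obtained exact regions for the whole vector of effects in an NMA. Their intervals for a single effect are approximate, because the other effects are nuisance parameters. Those parameters can be eliminated by changing the signs of estimators computed from disjoint blocks of data. This device is not new: see Hartigan [9, 10], Canay, Romano and Shaikh [11] and Halkiewicz [12]. However, $k$ comparable blocks carry only about $k$ degrees of freedom and lengthen the interval by a term of order $1/k$. Small blocks, on the other hand, can lose indirect evidence. In the one-sample problem, sign changes are known to cost nothing at order $1/n$ [13]. We know of no such result with nuisance effects and estimated weights.

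Here we recover the lost degrees of freedom while keeping exactness. We compare the block $p$-value with a data-dependent level whose expectation is exactly $\alpha$. The principle is that of the conditional error function in adaptive trials [14]. Our contribution is a construction of the level, from split blocks, that gives the optimal $1/n$ term of the expected length in regular normal networks.

Throughout, "exact" means that the coverage equals $1-\alpha$. The exact objects are confidence sets. Their convex hulls are intervals with coverage at least $1-\alpha$. In regular normal networks, the excess coverage of the hulls is $O(n^{-\nu})$ for every $\nu$.

Section 2 sets up the model and the block statistics. Section 3 gives the adjustment under symmetric errors, and Section 4 a further adjustment for structured normal models. Section 5 gives the lower bound, Section 6 has examples, and Section 7 discusses limitations. The proofs are in the Appendix.

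## 2 Block statistics in the random effects meta-analysis model

### 2.1 Random effects meta-analysis model

Study $i=1,\dots,n$ reports $p_i\le p$ contrasts
$$y_i=X_i\mu+\epsilon_i,\qquad \mu\in\mathbb R^p .$$
The entries of $X_i$ lie in $\{0,\pm1\}$, and the stacked matrix $X$ has rank $p$. The target is $\psi=r^T\mu$ with $r\ne0$. The working covariance is
$$\Sigma_i(\vartheta)=R_i+X_iV(\vartheta)X_i^T,\qquad V(\vartheta)=\sum_{j=1}^q\vartheta_jV_j ,$$
with known symmetric $R_i$ and $V_j$. Here $\vartheta$ ranges over a compact convex set $\Theta$ on which every $\Sigma_i$ is positive definite. We call $V$ *unstructured* if the $V_j$ span all symmetric matrices.

Let $\Sigma$, $R$ and $G_j$ be block diagonal with blocks $\Sigma_i$, $R_i$ and $X_iV_jX_i^T$. The information matrices of study $i$ for $\mu$ and $\vartheta$ are
$$M_i=X_i^T\Sigma_i^{-1}X_i,\qquad J_i=\tfrac12\{\operatorname{tr}(M_iV_jM_iV_l)\}_{j,l}.$$
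For a set $B$ of studies, $M_B$ and $J_B$ denote sums over $B$, and $y_B,X_B,\Sigma_B$ denote restrictions to $B$. We drop $B$ when it contains all studies. Put
$$\hat\psi(\vartheta)=r^TM^{-1}X^T\Sigma^{-1}y,\qquad u=M^{-1}r,\qquad h^2=r^Tu .$$
Fix $\alpha\in(0,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha/2)$.

**Assumption 1 (symmetric errors).** The $\epsilon_i$ are independent and have Lebesgue densities, and $-\epsilon_i$ has the same law as $\epsilon_i$.

**Assumption 2 (regular normal network).** The $\epsilon_i\sim\mathcal N(0,\Sigma_i(\theta))$ are independent, with $\theta$ in a fixed compact subset of the interior of $\Theta$. As $n\to\infty$, the quantities $p,q,r,V_j,\Theta$ are fixed. For some $c>0$ and all $\vartheta\in\Theta$,
$$cI\preceq\Sigma_i\preceq c^{-1}I,\qquad M\succeq cnI,\qquad J\succeq cnI .$$

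Assumption 1 requires neither moments nor a correct working covariance. Under Assumption 2, the number $N=\sum p_i$ used in [4] is of order $n$, and our remainders are uniform in $\mu$ and $\theta$.

### 2.2 Length of the Bartlett-type adjusted interval

Under Assumption 2, evaluate all quantities at $\theta$ and let $S$ be the score for $\theta$:
$$S_j=\tfrac12\{\epsilon^T\Sigma^{-1}G_j\Sigma^{-1}\epsilon-\operatorname{tr}(\Sigma^{-1}G_j)\}.$$
With $d=\nabla\hat\psi/h$, the leading effects of estimating $\theta$ are, in the notation of [4],
$$a_1=d^TJ^{-1}S,\qquad c_1=-\nabla(h^2)^TJ^{-1}S/h^2 .$$
For a random variable $\chi$, define
$$\mathcal L(\chi)=1+\tfrac12E[a_1^2]+\tfrac{z^2}{8}E[\chi^2].$$

The adjusted Wald interval of [4] multiplies the estimated variance $h^2(1-c_1-c_2+\cdots)$, where $c_2=O_p(1/n)$, by an estimate of $1+E[a_1^2]+E[c_2]+\frac14(1+z^2)E[c_1^2]$. Its endpoints are therefore
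$$\hat\psi+h\{a_1\pm z(1-c_1/2)+O_p(1/n)\}.$$
Taking expectations term by term gives its length through relative order $1/n$ as $2zh\,\mathcal L(c_1)$. This is our benchmark.

We also need the standardized contributions of the studies to $\hat\psi-\psi$:
$$e_i=u^TX_i^T\Sigma_i^{-1}\epsilon_i/h,\qquad \pi_i=E[e_i^2]=u^TM_iu/h^2,\qquad \zeta=\sum_ie_i^2-1 .$$
Here $\sum\pi_i=1$ and $E[\zeta^2]=2\sum\pi_i^2$. Since
$$E[\zeta S_j]=\sum_iu^TM_iV_jM_iu/h^2=\partial_j(h^2)/h^2,$$
the variable $-c_1$ is the orthogonal projection of $\zeta$ on the span of the $S_j$. Hence
$$\mathcal L(\zeta)-\mathcal L(c_1)=\tfrac{z^2}{8}E[(\zeta+c_1)^2].\tag{1}$$
If $uu^T$ is in the span of the $V_j$, then $\zeta$ is in the span of the $S_j$, and so $\zeta=-c_1$.

### 2.3 Block estimators and sign changes

Call a set $B$ *informative* if $r$ is in the range of $M_B$, that is, if $\psi$ is estimable from $B$. With $+$ denoting the Moore–Penrose inverse, put
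$$w_B=(r^TM_B^+r)^{-1},\qquad \hat\psi_B=r^TM_B^+X_B^T\Sigma_B^{-1}y_B,\qquad T_B(t,\vartheta)=w_B(\hat\psi_B-t).$$
For other sets put $w_B=T_B=0$.

For a partition $\mathcal B$ of the studies, let $P(\vartheta)$ be block diagonal with blocks
$$P_B=\Sigma_B^{-1}-\Sigma_B^{-1}X_BM_B^+X_B^T\Sigma_B^{-1},\qquad B\in\mathcal B .$$
Rao's quadratic estimator [15] based on the within-block residuals is $F(\vartheta)=\mathcal J^+\mathcal Q$, where
$$\mathcal J_{jl}=\operatorname{tr}(PG_jPG_l),\qquad \mathcal Q_j=y^TPG_jPy-\operatorname{tr}(PG_jPR).$$
Fix $\vartheta_0\in\Theta$, let $\Pi$ be the projection onto $\Theta$, and define $\hat\theta_{\mathcal B}=\Pi F(\Pi F(\vartheta_0))$.

Now fix a partition into informative blocks $B_1,\dots,B_k$, chosen without looking at $y$. Write $\hat\theta$ for its estimator, and abbreviate the subscript $B_g$ to $g$. With $T_g=T_g(t,\hat\theta)$, the sign-change $p$-value is
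$$\mathrm{pv}(t)=2^{-k}\,\#\Big\{s\in\{\pm1\}^k:\Big|\sum_gs_gT_g\Big|\ge\Big|\sum_gT_g\Big|\Big\}.$$

Let $\bar\psi(\vartheta)=\sum w_g\hat\psi_g/\sum w_g$ and $\bar\psi=\bar\psi(\hat\theta)$. Form the same weighted mean over every nonempty collection of blocks. For $t<\bar\psi$, the number of these means that are at most $t$ is $2^{k-1}\mathrm{pv}(t)-1$, and symmetrically for $t>\bar\psi$. Thus $\mathrm{pv}(t)$ is nonincreasing as $t$ moves away from $\bar\psi$, and it equals $2^{1-k}$ outside the range of the $\hat\psi_g$.

For the results on length we use a *balanced* partition. This means that $k\asymp n^{2/5}$, the block sizes differ by at most one, and
$$\max_g\sup_{\vartheta\in\Theta}\big(\|M_g-M/k\|+\|J_g-J/k\|\big)=O(\log^qn).$$
Such partitions exist under Assumption 2 (Appendix A.2).

## 3 Exact adjustment under symmetric errors

With a balanced partition, comparing $\mathrm{pv}(t)$ with the constant $\alpha$ gives relative excess length asymptotic to $z^2/(4k)$ (Appendix A.6). The cause is that $\sum T_g^2$ contains cross-products between different studies in the same block. If these inflate it by a factor $1+x$, the level that compensates for them is
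$$2\Phi\big(-z/\sqrt{1+x}\big)=\alpha+H_1x+\tfrac12H_2x^2+O(|x|^3),\tag{2}$$
where $H_1=z\phi(z)$ and $H_2=\frac12(z^3-3z)\phi(z)$.

We estimate the cross-products by splitting the blocks. Let $\alpha_0=\min(\alpha,1-\alpha)/4$, and let $H(x)$ be $H_1x+\frac12H_2x^2$ truncated to $[-\alpha_0,\alpha_0]$.

[Step 1.] For $A\subset\{1,\dots,n\}$, let $\hat\theta_A$ be the estimator for the partition into the half blocks $B_g\cap A$ and $B_g\setminus A$. Compute
$$\xi_{gA}(t)=4h(\hat\theta_A)^2\,T_{B_g\cap A}(t,\hat\theta_A)\,T_{B_g\setminus A}(t,\hat\theta_A).$$

[Step 2.] With $E_{A,s}$ denoting the average over all $A$ and all $s\in\{\pm1\}^k$, put
$$\alpha_1(t)=\alpha+E_{A,s}\Big[H\Big(\sum_g\xi_{gA}(t)\Big)-H\Big(\sum_gs_g\xi_{gA}(t)\Big)\Big].$$

[Step 3.] Draw $U$ uniformly from $(0,1)$, independently of the data, and set
$$C_1=\{t:\mathrm{pv}(t)-2^{1-k}U>\alpha_1(t)\}.$$

We write $\overline C$ for the smallest closed interval containing a set $C$, and $|\overline C|$ for its length.

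> **Theorem 1.**
>
> **Coverage.** Under Assumption 1, for every network and every partition into informative blocks,
> $$\Pr(\psi\in C_1)=1-\alpha .$$
> If $U$ is replaced by $0$, the coverage lies in $[1-\alpha,\,1-\alpha+2^{1-k}]$. The set is bounded if $2^{1-k}\le\alpha/2$.
>
> **Shape and length.** Suppose that Assumption 2 holds and the partition is balanced, and let $\nu,\varepsilon>0$. With or without $U$, the set $C_1$ is an interval with probability $1-O(n^{-\nu})$. The endpoints of $\overline{C_1}$ are
> $$\hat\psi(\theta)+h\{a_1\pm z(1+\zeta/2)+O_p(n^{-3/5+\varepsilon})\},$$
> and
> $$E|\overline{C_1}|=2zh\{\mathcal L(\zeta)+O(n^{-11/10+\varepsilon})\}.$$
> If $V$ is unstructured, then $\zeta=-c_1$, and this is the Bartlett-type length $2zh\,\mathcal L(c_1)$ through relative order $1/n$.

## 4 Further adjustment for a structured covariance matrix

For a structured $V$, the difference (1) can be positive. If the normal model is trusted, we can remove it by adding to the level a bounded statistic that approximates $H_1(\zeta+c_1)$ and has mean exactly zero.

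For a vector $v$ with $v^TX=0$, write $G[v]=(v^TG_jv)_{j\le q}$. With $\lambda^2=(\log n)/k$, put
$$\Gamma(v)=\exp(\lambda^2v^TRv/2)\cos(\lambda v^Ty).$$
This is the usual deconvolution estimator of a characteristic function. In the normal model,
$$E\,\Gamma(v)=\exp(-\lambda^2G[v]^T\theta/2).\tag{3}$$

**Replication condition.** We have $k\ge2$, and each block contains $q$ disjoint pairs of studies with the following property. The $l$-th pair $(i,i')$ has $X_i=X_{i'}$ and carries a contrast $f_l^Ty=x_l^T(y_i-y_{i'})$, with $x_l\in\{0,1\}^{p_i}$, such that $G[f_1],\dots,G[f_q]$ is a basis of $\mathbb R^q$.

[Step 1.] Divide the blocks into two folds by the parity of $g$. For block $g$, let $\tilde\theta$ be the estimator of Section 2.3 computed from the other fold alone. Let $P_g'$ be the matrix $P_B$ for block $g$ with its $q$ pairs removed, padded with zeros. Evaluating at $\tilde\theta$, put
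$$Q_g=P_g'\Big\{\operatorname{diag}(X_iuu^TX_i^T)/h^2-\sum_j\gamma_{gj}G_j\Big\}P_g' .$$
Here $\gamma_g$ is the minimum-norm solution of the normal equations $\operatorname{tr}(Q_gG_j)=0$, $j\le q$.

[Step 2.] Take a spectral decomposition $Q_g=\sum_v\ell_vvv^T$ with unit vectors $v$ and $\ell_v\ne0$. For each $v$ write $G[v]=\sum_lm_{vl}G[f_l]$, and let $m_{vl}^\pm=\max(\pm m_{vl},0)$. Compute
$$\kappa_g=\frac{2}{\lambda^2}\sum_v\ell_v\Big\{\prod_l\Gamma\Big(\sqrt{m_{vl}^+}\,f_l\Big)-\Gamma(v)\prod_l\Gamma\Big(\sqrt{m_{vl}^-}\,f_l\Big)\Big\}.$$
Let $\bar\kappa_g$ be the bound on $|\kappa_g|$ obtained from the triangle inequality and $|\cos|\le1$.

[Step 3.] In each fold, go through the blocks in order, starting from a total of zero. Add $\kappa_g$ only if the absolute value of the current total plus $\bar\kappa_g$ is at most $\alpha_0/(2H_1)$. Let $\hat\kappa$ be the sum of the two totals. Define $C_2$ as $C_1$, with $\alpha_1$ replaced by $\alpha_2=\alpha_1+H_1\hat\kappa$.

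> **Theorem 2.**
>
> **Coverage.** Suppose that the replication condition holds and the errors are independent $\mathcal N(0,\Sigma_i(\theta))$. For every $\mu$ and every $\theta\in\mathbb R^q$ with all $\Sigma_i(\theta)$ positive definite,
> $$\Pr(\psi\in C_2)=1-\alpha .$$
>
> **Shape and length.** Under Assumption 2 with a balanced partition, the replication condition holds for all large $n$. The shape and length statements of Theorem 1 then hold for $C_2$ with $\zeta$ replaced by $-c_1$. In particular, for every linear structure of $V$,
> $$E|\overline{C_2}|=2zh\{\mathcal L(c_1)+O(n^{-11/10+\varepsilon})\}.$$

## 5 Lower bound for the length

A possibly randomized set is *equivariant* if replacing $y$ by $y+Xm$ translates it by $r^Tm$. The adjusted Wald interval, $C_1$ and $C_2$ are equivariant.

> **Theorem 3.** Let Assumption 2 hold, with $\theta$ ranging over an open ball $\mathcal O$ on which $V(\theta)\succeq0$. Let $\mathcal I_n$ be equivariant intervals with coverage at least $1-\alpha$ whenever the errors are independent $\mathcal N(0,R_i+X_iVX_i^T)$, with any $V\succeq0$ for which these covariances are positive definite. Then
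> $$\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal O}\ n\Big\{\frac{E_\theta|\mathcal I_n|}{2zh}-\mathcal L(\zeta)\Big\}\ge0 .$$

The interval $\overline{C_1}$ attains this bound. Thus (1) is exactly the second-order price of not relying on the structure of $V$. Once it is paid, validity under all symmetric errors costs nothing more at this order.

## 6 Examples

**Pairwise meta-analysis.** Let $p=q=1$, $X_i=1$, $V(\theta)=\theta$ and $\Omega_j=\sum_i(R_i+\theta)^{-j}$. Then
$$\mathcal L(\zeta)=\mathcal L(c_1)=1+\frac{\Omega_3}{\Omega_1\Omega_2}+\Big(\frac{z^2}{4}-1\Big)\frac{\Omega_2}{\Omega_1^2}+O(n^{-2}).$$
For equal $R_i$ this is $1+z^2/(4n)$, the factor for Student's interval.

**Star network.** Suppose that each of $p$ drugs is compared with placebo in $n/p$ studies, with equal $R_i$ and a common heterogeneity variance. For one drug against placebo, $\mathcal L(c_1)=1+z^2/(4n)$ and $\mathcal L(\zeta)=1+z^2p/(4n)$. The difference arises because $C_1$ cannot borrow variance information from the other comparisons.

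**Very small networks.** Let $k^*$ be the least number of studies whose removal makes $\psi$ inestimable. No bounded equivariant set can guarantee coverage above $1-2^{1-k^*}$ under Assumption 1.

To see this, choose $m$ with $r^Tm=1$ and $X_im=0$ outside those $k^*$ studies. Add $\pm LX_im$, with independent fair signs, to standard normal errors. With probability $2^{1-k^*}$ the $k^*$ signs agree and the set is translated by $\pm L$. Now let $L\to\infty$.

At the 95% level, $k^*\ge6$ is therefore necessary. Seven informative blocks suffice to make $C_1$ bounded.

## 7 Discussion

For linear covariance structures in regular networks, the coverage remainder of the Bartlett-type adjustment can be removed with no loss of length at order $1/n$. For unstructured $V$, the same length is compatible with exact coverage under arbitrary symmetric error densities.

There are limitations. Unlike the intervals in [4], the endpoints require a one-dimensional search. The exact sets may occasionally be disconnected, so their hulls may be slightly conservative. The results on length are asymptotic with $p$ and $q$ fixed, and we have not studied finite-sample length numerically.

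The average over $(A,s)$ has exponentially many terms. It can be replaced by any sample drawn independently of the data without affecting exactness, because each term has mean zero. Our expansion of the length is proved for the full average.

## Appendix

### A.1 Coverage in Theorem 1

The matrices $PG_jP$ are block diagonal, and $P_BX_B=0$. So $\hat\theta_{\mathcal B}$ is unchanged if the errors in any $B\in\mathcal B$ change sign, or if a vector $X_Bm$ is added to $y_B$. Also, $T_B(\psi,\vartheta)$ is linear in $\epsilon_B$.

Fix $A$ and $s$, and reverse the errors in $B_g\cap A$ for each $g$ with $s_g=-1$. This preserves the law of the data, fixes $\hat\theta_A$, and turns $\xi_{gA}(\psi)$ into $s_g\xi_{gA}(\psi)$. Hence $E\alpha_1(\psi)=\alpha$. Moreover, $|\alpha_1-\alpha|\le2\alpha_0$, so $\alpha_1\in[\alpha/2,1)$.

Next reverse the errors in whole blocks. Both factors of $\xi_{gA}(\psi)$ change sign together, so $\alpha_1(\psi)$ is unchanged.

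Ties $|\sum s_gT_g|=|\sum s_g'T_g|$ with $s'\neq\pm s$ have probability zero. Indeed, if $r^Tm=1$, adding $x_gX_gm$ to $y_g$ shifts $T_g$ by $w_gx_g$ and fixes the weights, so Fubini's theorem applies. Over the $2^k$ reversals, $2^{k-1}\mathrm{pv}(\psi)$ therefore takes each value $1,\dots,2^{k-1}$ twice.

It follows that $\mathrm{pv}(\psi)-2^{1-k}U$ is uniform on $(0,1)$ and independent of $\alpha_1(\psi)$. Thus
$$\Pr(\psi\notin C_1)=E\alpha_1(\psi)=\alpha .$$
Setting $U=0$ lowers this by at most $2^{1-k}$. Boundedness follows because $\mathrm{pv}=2^{1-k}$ outside the range of the $\hat\psi_g$. ∎

### A.2 Balanced partitions and order notation

From now on Assumption 2 holds unless stated otherwise, and quantities without an argument are evaluated at $\theta$.

Truncate the series $\Sigma_i^{-1}=c\sum_{l\ge0}(I-c\Sigma_i)^l$ after $O(\log n)$ terms. This approximates $\vartheta\mapsto(M_i,J_i)$ within $1/n$ by a uniformly bounded polynomial map. These maps lie in a space of dimension $O(\log^qn)$.

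The Steinitz lemma [16] states that vectors of norm at most one with sum zero, in any normed space of dimension $D$, can be ordered so that all partial sums have norm at most $D$. Apply it to the centered polynomial maps with the supremum norm. Cutting the ordering into $k$ nearly equal consecutive pieces gives a balanced partition.

Put $b=n/k$ and $\delta=n^{-3/5}$. Then
$$h\asymp n^{-1/2},\qquad b^{-1}\asymp k^{-3/2}\asymp\delta,\qquad h\sqrt b\asymp k^{-1/2},\qquad \|u\|+\max_i\pi_i=O(1/n).$$
The eigenvalues of $M_g$ and $J_g$ are of order $b$, so the blocks are informative for large $n$. Write $t=\psi+h\tau$, with $|\tau|\le\log n$ unless stated otherwise.

An event is *overwhelming* if its complement has probability $O(n^{-\nu})$ for all $\nu$. Write $\chi\prec a$, or $\chi=O_\prec(a)$, if $|\chi|\le n^\varepsilon a$ is overwhelming for every $\varepsilon>0$. We use three standard rules.

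* **(P1)** A polynomial of bounded degree in independent normal variables and fair signs is $\prec$ its $L^2$ norm. This follows from hypercontractivity and Markov's inequality.
* **(P2)** Bounds that hold uniformly at each parameter value hold simultaneously for all values, if the parameter has fixed dimension and its range and the Lipschitz constant are $\prec$ a power of $n$. This is a union bound over a fine grid. It applies below to $\vartheta$, $\tau$ and a Fourier variable, together with a union bound over $g$.
* **(P3)** Suppose that $\chi\prec a$, where $a$ is a power of $n$, and that every moment of $\chi$ is bounded by a power of $n$. Then $\|\chi\|_j=O(n^\varepsilon a)$ for all $j$ and $\varepsilon$, and conditional expectations of $|\chi|$ are $\prec a$. This follows from Hölder's, Jensen's and Markov's inequalities.

Treat $A$ as random, with independent fair signs $\sigma_i=1$ for $i\in A$ and $\sigma_i=-1$ otherwise. By (P1) and (P2),
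$$M_{B_g\cap A}(\vartheta)=\tfrac12M_g(\vartheta)+O_\prec(\sqrt b).\tag{4}$$
So $M_B^{-1}=O(1/b)$ for blocks and, on an overwhelming set of $A$, for half blocks. For such $B$, the variable $hT_B(t,\vartheta)$ and its $\vartheta$-derivatives are affine in $\epsilon$, with means $\prec1/k$ and standard deviations $O(k^{-1/2})$.

For arbitrary $B$, the working variance of $T_B$ is $w_B\le h(\vartheta)^{-2}$. This supplies the moment bounds needed in (P3).

### A.3 Estimators

Consider a partition with at most $2k$ parts. The matrix $P-\Sigma^{-1}$ has rank $O(k)$ and bounded norm, and $\partial_jP=-PG_jP$. Thus $\mathcal J=2J+O(k)$ uniformly on $\Theta$.

Since $E\mathcal Q=\mathcal J\theta$ at every $\vartheta$, the vector $F(\vartheta)-\theta$ and its derivatives are centered quadratic forms with $L^2$ norm $O(h)$. They are uniformly $\prec h$. So the projections are inactive on an overwhelming event, and $\hat\theta_{\mathcal B}=F(\theta)+O_\prec(h^2)$.

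At $\theta$, the rank bound gives $\mathcal Q-E\mathcal Q=2S+O_\prec(\sqrt k)$. Hence
$$\hat\theta_{\mathcal B}-\theta=J^{-1}S+O_\prec(\delta)\prec h.\tag{5}$$
This is uniform in the partition, so it also holds for $\hat\theta_A$.

By balance, $(w_g/\sum_{g'}w_{g'})M_g^{-1}=M^{-1}+O_\prec(\delta/n)$ on $\Theta$. By (P1) and (P2), $\bar\psi(\vartheta)-\hat\psi(\vartheta)\prec h\delta$ uniformly. The derivatives of $\hat\psi(\vartheta)$ are $\prec h$. With $Z=\sum e_i=(\hat\psi-\psi)/h$, Taylor's formula and (5) give
$$(\bar\psi-\psi)/h=Z+a_1+O_\prec(\delta).\tag{6}$$

### A.4 Block scores and the $p$-value

Let the columns of $\Xi$ be an orthonormal basis of $r^\perp$. Define
$$\tilde e_i=e_i-\tau\pi_i,\quad D_i=\Xi^TM_iu/h,\quad \eta_i=\Xi^TX_i^T\Sigma_i^{-1}\epsilon_i-\tau D_i,\quad K_i=\Xi^TM_i\Xi .$$
Let $Y_B,D_B,\eta_B,K_B$ be their sums over $B$. Partitioned inversion in the basis $(u/h^2,\Xi)$ gives, for invertible $M_B$,
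$$hT_B=Y_B-D_B^TK_B^{-1}\eta_B,\qquad h^2w_B=\sum_{i\in B}\pi_i-D_B^TK_B^{-1}D_B.\tag{7}$$
For $p=1$ the last terms are absent.

We have $D_i=O(h)$. Because $\Xi^TMu=0$, balance gives the stronger fact that the block sum satisfies $D_g\prec h$. The $Y_g$ are independent and normal, with means $\prec1/k$ and variances $v_g=k^{-1}\{1+O_\prec(\delta)\}$. Put
$$x=x(\tau)=\sum_gY_g^2-1-\zeta\prec k^{-1/2}.$$

Let $W_g(\vartheta)=T_g(t,\vartheta)/\{h\sum_{g'}w_{g'}(\vartheta)\}$. By (7), $W_g(\theta)=Y_g+O_\prec(k^{-1/2}\delta)$. By (5),
$$\hat W_g:=W_g(\hat\theta)=Y_g+O_\prec(k^{-1/2}h).\tag{8}$$

The sum of squares needs a sharper bound. Its expectation at a fixed $\vartheta$ is
$$E\sum_gW_g(\vartheta)^2=\frac{\operatorname{Var}\bar\psi(\vartheta)}{h^2}+\tau^2\frac{\sum_g w_g(\vartheta)^2}{\{\sum_g w_g(\vartheta)\}^2}.$$
The first term is minimized at $\vartheta=\theta$, by the Gauss–Markov theorem within blocks and the optimality of inverse-variance weights across blocks. The second has gradient $\prec1/k$.

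So the gradient of $\sum W_g^2$ at $\theta$ has mean $\prec1/k$. It is a sum of $k$ independent terms with $L^2$ norms $\prec1/k$, and hence is $\prec k^{-1/2}$. The Hessian is uniformly $\prec1$. Since $hk^{-1/2}+h^2=o(\delta)$,
$$\rho^2:=\sum_g\hat W_g^2=1+x+\zeta+O_\prec(\delta).\tag{9}$$
With $\beta_g=\hat W_g/\rho$, (8) and (P1) give $\beta_g\prec k^{-1/2}$ and $\sum\beta_g^4=3/k+O_\prec(\delta)$.

Given the data, $\sum s_g\beta_g$ has characteristic function $\varphi(\omega)=\prod\cos(\omega\beta_g)$. For $|\omega|\le k^{3/8}$, all $|\omega\beta_g|\le1$ on an overwhelming event. Expanding $\log\cos$ then gives
$$\Big|\varphi(\omega)-e^{-\omega^2/2}\Big(1-\frac{\omega^4}{12}\sum_g\beta_g^4\Big)\Big|\prec k^{-2}(\omega^6+\omega^8)e^{-\omega^2/2}.$$

For larger frequencies, use $E\sin^2(\omega'Y_g)\ge\frac12(1-e^{-2\omega'^2v_g})$. Hoeffding's inequality, (P2) and (8) give, uniformly in $|\omega'|\le2k^{3/2}$,
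$$\sum_g\sin^2(\omega'\hat W_g)\ge c'\min(\omega'^2,k)-O_\prec(k^{1/2}+|\omega'|k^{-3/4}).$$
Take $\omega'=\omega/\rho$ and use $|\cos a|\le e^{-(\sin^2a)/2}$. On an overwhelming event, $|\varphi(\omega)|\le\exp(-c''k^{3/4})$ for $k^{3/8}\le|\omega|\le k^{3/2}$.

Esseen's smoothing inequality [17, XVI.3] bounds the uniform error of the corresponding Edgeworth approximation by a constant times $1/L$ plus the integral over $|\omega|\le L$ of the Fourier error divided by $|\omega|$. Taking $L=k^{3/2}$ gives
$$\mathrm{pv}(t)=\Psi\Big(\frac{|\bar\psi-t|}{h\rho}\Big)+O_\prec(\delta),\qquad \Psi(a)=2\Phi(-a)-\frac{(a^3-3a)\phi(a)}{2k}.\tag{10}$$

### A.5 The adjusted level

**Removing the estimator and the truncation.** Let $\xi_{gA}^0$ be $\xi_{gA}$ with $\theta$ in place of $\hat\theta_A$. Given $A$ in the overwhelming set above, these variables are independent over $g$. They and their $\vartheta$-gradients have means $\prec k^{-2}$ and $L^2$ norms $\prec1/k$. Thus their sum and its gradient are $\prec k^{-1/2}$, while the Hessian of the sum is uniformly $\prec1$. By (5),
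$$\xi_{gA}-\xi_{gA}^0\prec h/k,\qquad \sum_g(\xi_{gA}-\xi_{gA}^0)\prec hk^{-1/2}=o(\delta).\tag{11}$$

Both arguments of $H$ in Step 2 are therefore $\prec k^{-1/2}$ under the joint law of $(y,A,s)$, uniformly in $\tau$. Since $H$ is Lipschitz, (P3) shows that the truncation changes $\alpha_1$ and its almost everywhere derivative in $\tau$ by $O_\prec(n^{-\nu})$ for every $\nu$. Up to this error,
$$\alpha_1=\alpha+E_A\Big[H_1\sum_g\xi_{gA}+\tfrac12H_2\sum_{g\ne g'}\xi_{gA}\xi_{g'A}\Big].\tag{12}$$

**Averaging over the splits.** Fix a block and drop its index. Write $Y^\sigma=\sum\sigma_i\tilde e_i$, and similarly $D^\sigma$ and $\eta^\sigma$, with sums over the block. Then
$$Y,\ Y^\sigma,\ D^\sigma\prec h\sqrt b,\qquad \eta,\ \eta^\sigma\prec\sqrt b,\qquad D\prec h .$$
By (4), the inverse of $K_B$ for either half is $2K^{-1}+O_\prec(b^{-3/2})$. So (7) gives, for the two halves,
$$2hT_\pm=Y\pm Y^\sigma\mp(D^\sigma)^TK^{-1}(\eta\pm\eta^\sigma)+O_\prec(hb^{-1/2}),\tag{13}$$
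where the third term is $\prec h$. Multiplying the two expressions,
$$\xi_{gA}^0=Y^2-(Y^\sigma)^2+2(D^\sigma)^TK^{-1}(Y^\sigma\eta-Y\eta^\sigma)+O_\prec(h^2).$$
The average over $A$ of the third term here is
$$2\Big(\sum_i\tilde e_iD_i\Big)^TK^{-1}\eta-2Y\sum_iD_i^TK^{-1}\eta_i\prec h^2,$$
because the two sums are $\prec h^2\sqrt b$ and $\prec hb^{-1/2}$, respectively. By (P3),
$$\bar\xi_g:=E_A\xi^0_{gA}=Y_g^2-\sum_{i\in B_g}\tilde e_i^2+O_\prec(1/n).$$

Over all studies, $\sum\tilde e_i^2=1+\zeta+O_\prec(1/n)$, so $\sum\bar\xi_g=x+O_\prec(\delta)$. Also $\bar\xi_g=(Y_g-EY_g)^2-v_g+O_\prec(k^{-3/2})$, so (P1) gives $\sum\bar\xi_g^2=2/k+O_\prec(\delta)$.

Different blocks are split independently. Hence (11), (12) and (2) give
$$\alpha_1=\alpha+H_1x+\tfrac12H_2(x^2-2/k)+O_\prec(\delta)=\Psi\big(z/\sqrt{1+x}\big)+O_\prec(\delta).\tag{14}$$
In particular, the $1/k$ terms of (10) and (14) agree.

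**The derivative.** We have $\partial_\tau\xi_{gA}=-4h(\hat\theta_A)^2(w_+hT_-+w_-hT_+)$, with $w_\pm$ and $T_\pm$ evaluated at $\hat\theta_A$. By (4) and balance, $h(\hat\theta_A)^2w_\pm=(2k)^{-1}\{1+O_\prec(b^{-1/2})\}$. With (13) and (5),
$$\partial_\tau\xi_{gA}=-\tfrac2k\{Y_g+O_\prec(h)\}.$$
Now $\sum Y_g=Z-\tau$ and $kh\asymp n^{-1/10}$. The derivative of $\sum_{g\ne g'}\xi_{gA}\xi_{g'A}=(\sum\xi_{gA})^2-\sum\xi_{gA}^2$ is $\prec k^{-3/2}$. Therefore
$$\partial_\tau\alpha_1=\frac{2H_1}{k}\{\tau-Z+O_\prec(n^{-1/10})\}.\tag{15}$$

### A.6 Shape and length in Theorem 1

The event $|Z|\le\frac12\log n$ is overwhelming. By (6) and (10), so is the event that $\mathrm{pv}<\alpha/4$ at $\tau=\pm\log n$. By monotonicity of $\mathrm{pv}$, the set $C_1$ then lies in $|\tau|\le\log n$.

The function $\Psi$ converges to $2\Phi(-\,\cdot)$ uniformly, together with its derivative. By (9) and $x\zeta\prec n^{-7/10}$,
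$$z\rho/\sqrt{1+x}=z(1+\zeta/2)+O_\prec(\delta).$$
Compare (10) with (14). On an overwhelming event, $C_1$ contains every $t$ with $|t-\bar\psi|/h<z(1+\zeta/2)-n^\varepsilon\delta$. It contains no $t$ with $|t-\bar\psi|/h>z(1+\zeta/2)+n^\varepsilon\delta$.

In the two remaining zones, $\tau-Z=\pm z+o(1)$. There (15) shows that $\alpha_1$ increases as $t$ moves away from $\bar\psi$, while $\mathrm{pv}$ does not increase. So $C_1$ is an interval on an overwhelming event.

Write the endpoints of $\overline{C_1}$ as $\hat\psi+h\{\Delta_c\pm(z+\Delta_w)\}$. With (6), we have shown
$$\Delta_c=a_1+O_\prec(\delta),\qquad \Delta_w=z\zeta/2+O_\prec(\delta).$$
For large $n$, the set always contains $\bar\psi$ and lies within the range of the $\hat\psi_g$, so (P3) applies.

By equivariance, $\Delta_c$ and $\Delta_w$ depend only on $U$ and the generalized least squares residuals at $\theta$. They are thus independent of $Z$, and the coverage of $\overline{C_1}$ is
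$$E[\Phi(z+\Delta_w+\Delta_c)+\Phi(z+\Delta_w-\Delta_c)-1].\tag{16}$$
By A.1 and the interval property, this equals $1-\alpha+O(n^{-\nu})$. Taylor's formula gives
$$E\Delta_w=\tfrac z2E[\Delta_c^2+\Delta_w^2]+O(n^{-3/2+\varepsilon})=z\{\mathcal L(\zeta)-1\}+O(n^{-11/10+\varepsilon}).$$
Since $E|\overline{C_1}|=2h(z+E\Delta_w)$, Theorem 1 follows. ∎

For the constant level $\alpha$, (9) and (10) give instead $\Delta_w=zx(0)/2+O_\prec(1/k)$. The same calculation yields relative excess length $z^2/(4k)+o(1/k)$.

### A.7 Proof of Theorem 2

**Coverage.** Here we use only the hypotheses of the coverage statement. Condition on the other fold. Each $v$ in Step 2 satisfies $v^TX=0$, and $v,f_1,\dots,f_q$ are supported on disjoint sets of studies. By (3) and
$$\sum_lm_{vl}^+G[f_l]=G[v]+\sum_lm_{vl}^-G[f_l],$$
each $\kappa_g$ has conditional mean zero.

The decision to add $\kappa_g$ depends only on the other fold and on earlier blocks. Hence $E\hat\kappa=0$, and by construction $|H_1\hat\kappa|\le\alpha_0$. Reversing the errors of a whole block changes neither $\tilde\theta$ nor any cosine. The argument of A.1 therefore applies to $\alpha_2\in[\alpha/4,1)$.

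**Replication.** Return to Assumption 2. There are finitely many possible matrices $X_i$. Those that occur fewer than $2q$ times in $B_g$ contribute $O(1)$ to $J_g$, whose eigenvalues are of order $b$. So for large $n$, no $\vartheta\ne0$ has $X_iV(\vartheta)X_i^T=0$ for all the remaining designs.

A quadratic form that vanishes on all 0–1 vectors is zero. The available vectors $G[f]$ therefore span $\mathbb R^q$, and a basis can be placed on disjoint pairs. Only finitely many bases can occur, so $m_{vl}=O(1)$.

**Approximation.** Balance and the proof of (5) give $\tilde\theta-\theta\prec h$. By Section 2.2, $\zeta+c_1$ is the centered quadratic form in $\epsilon$ with matrix
$$Q^*=\Sigma^{-1}\Big\{\operatorname{diag}(X_iuu^TX_i^T)/h^2-\sum_j\gamma_jG_j\Big\}\Sigma^{-1},\qquad 2J\gamma=\nabla(h^2)/h^2 .$$

We need $\gamma_g$ to be close to $\gamma$. For this, **the balanced partition in the length statement of Theorem 2 must also balance the vectors** $n^2(u^TM_iV_jM_iu)_{j\le q}$, to the same accuracy $O(\log^qn)$. This is a further requirement on the choice of partition, and it puts no further condition on the network. It is met by including $M_i\otimes M_i$ among the maps to which the Steinitz lemma is applied in A.2.

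Within block $g$, the matrix $P_g'$ differs from $\Sigma_g^{-1}(\tilde\theta)$ by a matrix of bounded rank and norm. The normal equations for $\gamma_g$ therefore have matrix $2J/k+O_\prec(1)$ and right side $\nabla(h^2)/(kh^2)+O_\prec(1/n)$, both evaluated at $\tilde\theta$. Hence $\gamma_g=O(1/n)$ always, and $\gamma_g=\gamma+O_\prec(h/n)$.

The sum of the $Q_g$ over a fold thus differs from that fold's part of $Q^*$ by $O_\prec(\sqrt k/n)$ in Frobenius norm. Also $\operatorname{tr}(Q_gR)=\operatorname{tr}(Q_g\Sigma)$. Applying (P1) conditionally on the other fold,
$$\sum_g\{y^TQ_gy-\operatorname{tr}(Q_gR)\}=\zeta+c_1+O_\prec(\delta).$$

Next, $\sum_v|\ell_v|=O(b/n)=O(1/k)$, so $\bar\kappa_g=O(1/\log n)$. For bounded $v$,
$$\Gamma(v)=1-\tfrac{\lambda^2}2\{(v^Ty)^2-v^TRv\}+O\big(\lambda^4\{1+(v^Ty)^4\}\big).$$
Since $\sum_v\ell_vG[v]=0$, we have $\sum_v\ell_vm_{vl}=0$ for every $l$. The leading terms involving the $f_l$ therefore cancel, and
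$$\kappa_g=y^TQ_gy-\operatorname{tr}(Q_gR)+\text{remainder}.$$

Within a fold, the remainders are conditionally independent and centered, with every $L^j$ norm $O(\lambda^2/k)$. By the Marcinkiewicz–Zygmund inequality, their partial sums are $\prec k^{-3/2}$. All partial sums of the $\kappa_g$ are then $\prec h$, so on an overwhelming event no term is skipped in Step 3. Hence $\hat\kappa=\zeta+c_1+O_\prec(\delta)$.

Consequently (14) holds for $\alpha_2$ with $x+\zeta+c_1$ in place of $x$, and (15) is unchanged. Finally,
$$z\rho/\sqrt{1+x+\zeta+c_1}=z(1-c_1/2)+O_\prec(\delta),$$
and the argument of A.6 completes the proof. ∎

### A.8 Proof of Theorem 3

We may assume that the intervals are closed and nonempty. We may also pass to a subsequence along which the supremum in the theorem is bounded above.

Define $\Delta_c$ and $\Delta_w$ as in A.6, and write the coverage (16) as $1-\alpha+\phi(z)E\Upsilon(\Delta_c,\Delta_w)$. The function $\Upsilon$ is bounded and has bounded second derivatives, and $E\Upsilon\ge0$.

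The function $\ell=2\Delta_w-\Upsilon$ equals the integral of $|1-\phi(\cdot)/\phi(z)|$ over the symmetric difference of $[-z,z]$ and $[\Delta_c-z-\Delta_w,\ \Delta_c+z+\Delta_w]$. It is therefore bounded away from zero outside every neighborhood of the origin. At the origin, $\ell\sim z(\Delta_c^2+\Delta_w^2)$. So for each $\varepsilon>0$ there is $\varrho>0$ with
$$\ell\ge(1-\varepsilon)z\{\min(\Delta_c^2,\varrho^2)+\min(\Delta_w^2,\varrho^2)\}.\tag{17}$$
Moreover,
$$E|\mathcal I_n|/(2zh)-1=(E\ell+E\Upsilon)/(2z).\tag{18}$$
Hence $E\ell$ and $E\Upsilon$ are $O(1/n)$, uniformly on $\mathcal O$. For $\mathcal E=\{|\Delta_c|,|\Delta_w|\le\varrho\}$, it follows that
$$\Pr(\mathcal E^c),\qquad E[(\Delta_c^2+\Delta_w^2)1_{\mathcal E}],\qquad E[\Delta_w1_{\mathcal E}]$$
are all $O(1/n)$.

**The half-width.** We use a two-point argument of Hammersley–Chapman–Robbins type. Let $\bar\pi=(\sum\pi_i^2)^{1/2}\asymp n^{-1/2}$ and fix $a>0$. Consider
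$$V'=V(\theta)+\frac{a}{\bar\pi}\,\frac{uu^T}{h^2}\succeq0,$$
and mark quantities under $V'$ with a prime.

This perturbation multiplies the variance of one standardized coordinate of study $i$ by $1+a\pi_i/\bar\pi$. The likelihood ratio $\Lambda$ therefore satisfies
$$E\Lambda^2=\prod_i(1-a^2\pi_i^2/\bar\pi^2)^{-1/2}\to e^{a^2/2},\qquad E\Lambda^4=O(1).$$
Also $h'/h=1+a\bar\pi/2+O(1/n)$, and $(\hat\psi'-\hat\psi)/h$ is centered normal with variance $O(1/n)$.

Validity under $V'$ says that $E[\Lambda\Upsilon(\Delta_c',\Delta_w')]\ge0$, where
$$\Delta_w'=(z+\Delta_w)h/h'-z,\qquad \Delta_c'=(h\Delta_c+\hat\psi-\hat\psi')/h'.$$
On $\mathcal E$, use $\Upsilon(\Delta_c',\Delta_w')=2\Delta_w'+O(\Delta_c'^2+\Delta_w'^2)$. By Hölder's inequality, the quadratic terms and the event $\mathcal E^c$ contribute $O(n^{-3/4})$. Therefore
$$2E[(\Lambda-1)\Delta_w1_{\mathcal E}]\ge za\bar\pi-O(n^{-3/4}).$$
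Apply the Cauchy–Schwarz inequality, let $n\to\infty$, and then let $a\downarrow0$. Uniformly on $\mathcal O$,
$$E\min(\Delta_w^2,\varrho^2)\ge\tfrac{z^2}2\bar\pi^2-o(1/n)=\tfrac{z^2}4E[\zeta^2]-o(1/n).\tag{19}$$

**The center.** We use the integration by parts behind the van Trees inequality [18]. Fix $\mu$. Let $\varpi$ be a smooth prior density with compact support in $\mathcal O$ and finite Fisher information, and let $\bar E$ include averaging over it. Let $\chi$ be smooth, compactly supported and equal to the identity near zero, with $\chi(a)^2\le\min(a^2,\varrho^2)$.

For fixed data, $\nabla_\theta\Delta_c=-d-\Delta_c\nabla\log h$. Multiply the vector field $\chi(\Delta_c)J^{-1}d$ by the joint density of $(\theta,y)$ and integrate its $\theta$-divergence. This gives
$$\bar E\big[\chi(\Delta_c)\{a_1+\operatorname{div}(J^{-1}d)+d^TJ^{-1}\nabla\log\varpi\}\big]=\bar E\big[\chi'(\Delta_c)(d+\Delta_c\nabla\log h)^TJ^{-1}d\big].$$

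Here $\Delta_c\to0$ in probability. The quantities $nJ^{-1}$ and $\nabla\log h$ and their derivatives are bounded, as are all moments of $d$ and its derivatives. Thus
$$\bar E[\chi(\Delta_c)a_1]=\bar E[d^TJ^{-1}d]+o(1/n).$$

The $d_j$ are linear forms in $\epsilon$ with bounded variance. The $S_j$ are centered quadratic forms whose matrices have bounded norm. Isserlis' formula therefore gives $E[a_1^2]=E[d^TJ^{-1}d]+O(n^{-2})$. From $\chi^2\ge2\chi a_1-a_1^2$ we obtain
$$\bar E\min(\Delta_c^2,\varrho^2)\ge\bar E[a_1^2]-o(1/n).\tag{20}$$
Average (18) over $\varpi$, insert (17), (19) and (20), and let $\varepsilon\downarrow0$. ∎
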